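# Regulation of Dynamical Systems to Solutions of Semidefinite Programs: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper revisits the feedback controller of Dall'Anese, Dhople, and Giannakis, which drives networked dynamical systems to the solution of a semidefinite program. A short, self-contained proof of its convergence theorem is given. Outside any ball around the optimal multiplier, the dual iterates eventually move inward; hence, they are trapped near that ball. The proof needs no $\epsilon$-subgradients, duality theorem, or external convergence result. It also applies to stepsizes that are not square-summable, and to tracking errors that vanish arbitrarily slowly. Two premises of the original theorem are then examined, and consequences for inverter control are outlined.

## I. Introduction

This paper concerns the controller of [1], where sampled system outputs replace the primal iterates in a dual gradient method. Theorem 1 of [1] states that multipliers, references, and outputs converge to their optimal values, even if the systems do not settle between updates.

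The proof in [1] interprets the measured constraint residual as an $\epsilon$-subgradient of the dual function, bounds $\epsilon$, checks a summability condition, and invokes Kiwiel's convergence theorem [2, Thm. 3.4]. The journal version [3] retains the $\epsilon$-subgradient approach. Here, the tracking error is instead treated as a vanishing perturbation. A concave function with a unique maximizer falls off at least linearly outside each ball around that point, and this slope eventually dominates the perturbation. Boundedness and convergence follow together. Optimality of the primal limit is then read off the dual update.

The ingredients are classical. The trapping argument goes back to Ermoliev and Shor for exact subgradients; see [4, Ch. 2]. The closest general results are the analyses of inexact subgradient methods in [5]–[7], while [8] treats inexact dual decomposition with strongly convex costs. The contribution here is a direct proof of the theorem of [1] that invokes none of these results.

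The proof occupies Section III-B. It uses the same premises as [1], including two that are presented there as consequences of the numbered assumptions. These two do not actually follow, and without them parts of the theorem are false. Sections III-C and III-D, which the main proof does not need, give counterexamples and establish what remains valid.

## II. Problem Formulation

Stack the $N$ systems of [1], and suppress the constant exogenous input $\mathbf d$, to obtain
$$\dot{\mathbf x}(t)=\mathbf f(\mathbf x(t),\mathbf u(t)),\qquad \mathbf y(t)=\mathbf r(\mathbf x(t)),\tag{1}$$
where $\mathbf u(t),\mathbf y(t)\in\mathcal Y:=\mathcal Y_1\times\dots\times\mathcal Y_N$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and subscript $k$ denotes a value at time $t_k$.

*Assumption 1:* For each constant $\mathbf u\in\mathcal Y$, system (1) has a locally asymptotically stable equilibrium with output $\mathbf u$. $\square$

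Let $\mathcal V$ be a set of positive semidefinite matrices. For $\mathbf z=(\mathbf V,\mathbf u)\in\mathcal Z:=\mathcal V\times\mathcal Y$, define
$$F(\mathbf z):=H(\mathbf V)+\tfrac12\mathbf u^{\mathsf T}\mathbf A\mathbf u+\mathbf b^{\mathsf T}\mathbf u,\qquad \mathbf c(\mathbf z):=\mathbf h(\mathbf V)+\mathbf C\mathbf u+\mathbf D\mathbf d.$$
As in [1], $H$ is continuous and strictly convex, $\mathbf A\succ\mathbf 0$, and $\mathbf h$ is affine. The problem to be solved is
$$\mathrm{(P1)}\qquad\min_{\mathbf z\in\mathcal Z}F(\mathbf z)\quad\text{subject to}\quad\mathbf c(\mathbf z)=\mathbf 0.$$

*Assumption 2:* Sets $\mathcal V$ and $\mathcal Y$ are convex and compact. $\square$

*Assumption 3:* (P1) is feasible, and the entries of $\mathbf c$ have linearly independent gradients. $\square$

Thus, (P1) has a unique solution $\mathbf z^{\rm opt}=(\mathbf V^{\rm opt},\mathbf u^{\rm opt})$.

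## III. Feedback Controller Analysis

### A. Preliminaries on the Dual Gradient Controller

Define
$$L(\mathbf z,\boldsymbol\lambda):=F(\mathbf z)+\boldsymbol\lambda^{\mathsf T}\mathbf c(\mathbf z),\qquad q(\boldsymbol\lambda):=\min_{\mathbf z\in\mathcal Z}L(\mathbf z,\boldsymbol\lambda),\qquad G:=\max_{\mathbf z\in\mathcal Z}\|\mathbf c(\mathbf z)\|.$$
As a minimum of $G$-Lipschitz affine functions, $q$ is concave and $G$-Lipschitz.

The $\mathbf u$-component $\mathbf U(\boldsymbol\lambda)$ of the minimizer is the projection of $-\mathbf A^{-1}(\mathbf C^{\mathsf T}\boldsymbol\lambda+\mathbf b)$ onto $\mathcal Y$ in the norm induced by $\mathbf A$.¹ Since projections are non-expansive, $\mathbf U$ is Lipschitz, say with constant $\ell$.

Given sampling instants $t_k\uparrow\infty$, the controller performs
$$\boldsymbol\lambda_{k+1}=\boldsymbol\lambda_k+\alpha_{k+1}\mathbf c(\mathbf V_k,\mathbf y_k),\tag{2a}$$
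$$\mathbf z_{k+1}=(\mathbf V_{k+1},\mathbf u_{k+1})=\arg\min_{\mathbf z\in\mathcal Z}L(\mathbf z,\boldsymbol\lambda_{k+1}),\tag{2b}$$
and applies $\mathbf u(t)=\mathbf u_{k+1}$ on $(t_k,t_{k+1}]$. The stepsize conditions (s1)–(s3) of [1] amount to
$$0\le\alpha_k\le\eta_k,\qquad\eta_k\downarrow0,\qquad\sum_k\alpha_k=\infty,\qquad\sum_k\eta_k^2<\infty.\tag{3}$$

*Assumption 4:* There is $\tilde G<\infty$ such that, for each $k\ge1$, $\mathbf y_k=\mathbf U(\tilde{\boldsymbol\lambda}_k)$ for some $\tilde{\boldsymbol\lambda}_k$ with $\|\tilde{\boldsymbol\lambda}_k-\boldsymbol\lambda_k\|\le\tilde G\|\boldsymbol\lambda_k-\boldsymbol\lambda_{k-1}\|$. $\square$

Two further premises are stated in [1], after Assumption 3 and after the controller equations, respectively:

- **(p1)** $q$ has a unique maximizer $\boldsymbol\lambda^{\rm opt}$.
- **(p2)** If $\mathbf u(t)\to\mathbf u^{\rm opt}$, then $\mathbf y(t)\to\mathbf u^{\rm opt}$.

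> ¹ In [1], the minimization (2b) is rewritten with a Euclidean projection. The two agree when the blocks of $\mathbf A$ are multiples of the identity, but not in general. The minimization form, which is also the one adopted in [3], is used here.

### B. Convergence with the system in the loop

Lemma 1 records two one-step bounds, from which Theorem 1 follows directly.

**Lemma 1.** For $k\ge2$,
$$\|\mathbf y_k-\mathbf u_k\|\le\ell\tilde GG\alpha_k.\tag{4}$$
Further, with $e_k:=\|\mathbf C(\mathbf y_k-\mathbf u_k)\|$, every $\boldsymbol\mu$ satisfies
$$\|\boldsymbol\lambda_{k+1}-\boldsymbol\mu\|^2\le\|\boldsymbol\lambda_k-\boldsymbol\mu\|^2-2\alpha_{k+1}\big[q(\boldsymbol\mu)-q(\boldsymbol\lambda_k)-e_k\|\boldsymbol\lambda_k-\boldsymbol\mu\|\big]+G^2\alpha_{k+1}^2.\tag{5}$$

*Proof.* Assumption 4 and (2a) give $\|\mathbf U(\tilde{\boldsymbol\lambda}_k)-\mathbf U(\boldsymbol\lambda_k)\|\le\ell\tilde G\|\boldsymbol\lambda_k-\boldsymbol\lambda_{k-1}\|\le\ell\tilde GG\alpha_k$, which is (4). For (5), expand the square using (2a), write $\mathbf c(\mathbf V_k,\mathbf y_k)=\mathbf c(\mathbf z_k)+\mathbf C(\mathbf y_k-\mathbf u_k)$ in the cross term, and use
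$$q(\boldsymbol\mu)\le L(\mathbf z_k,\boldsymbol\mu)=q(\boldsymbol\lambda_k)-\mathbf c(\mathbf z_k)^{\mathsf T}(\boldsymbol\lambda_k-\boldsymbol\mu).\qquad\square$$

**Theorem 1** ([1, Thm. 1])**.** Under Assumptions 1–4, premises (p1)–(p2), and the stepsize rule (3), the following hold for any initial conditions and sampling instants:

*i)* $\{\boldsymbol\lambda_k\}$ is bounded;

*ii)* $\boldsymbol\lambda_k\to\boldsymbol\lambda^{\rm opt}$;

*iii)* $\mathbf V_k\to\mathbf V^{\rm opt}$ and $\mathbf u_k\to\mathbf u^{\rm opt}$;

*iv)* $\mathbf y(t)\to\mathbf u^{\rm opt}$ as $t\to\infty$.

*Proof. i)–ii)* Let $\rho_k:=\|\boldsymbol\lambda_k-\boldsymbol\lambda^{\rm opt}\|$, and fix $\delta>0$. By (p1) and compactness, there is $m>0$ such that
$$q(\boldsymbol\lambda^{\rm opt})-q(\boldsymbol\lambda)\ge m\|\boldsymbol\lambda-\boldsymbol\lambda^{\rm opt}\|$$
on the sphere $\|\boldsymbol\lambda-\boldsymbol\lambda^{\rm opt}\|=\delta$. By concavity, the same bound holds outside the sphere.

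For all large $k$, (3) and (4) give $e_k\le m/4$, $G^2\alpha_{k+1}\le m\delta/2$, and $G\alpha_{k+1}\le\delta$. For such $k$, (5) and (2a) yield, respectively,
$$\rho_k\ge\delta\ \Longrightarrow\ \rho_{k+1}^2\le\rho_k^2-m\delta\,\alpha_{k+1},\tag{6a}$$
$$\rho_k<\delta\ \Longrightarrow\ \rho_{k+1}<2\delta.\tag{6b}$$
Since $\sum_k\alpha_k=\infty$, (6a) forces $\rho_k<\delta$ for one such $k$. From then on, (6a) and (6b) keep $\rho_k<2\delta$. As $\delta$ is arbitrary, $\rho_k\to0$.

*iii)* Passing to the limit in $L(\mathbf z_k,\boldsymbol\lambda_k)\le L(\mathbf z,\boldsymbol\lambda_k)$ shows that every cluster point of $\{\mathbf z_k\}$ minimizes $L(\cdot,\boldsymbol\lambda^{\rm opt})$ over the compact set $\mathcal Z$. This minimizer $\bar{\mathbf z}$ is unique by strict convexity, so $\mathbf z_k\to\bar{\mathbf z}$. By (2a) and (4),
$$\mathbf c(\bar{\mathbf z})^{\mathsf T}(\boldsymbol\lambda_{k+1}-\boldsymbol\lambda_k)=\alpha_{k+1}\big(\|\mathbf c(\bar{\mathbf z})\|^2+o(1)\big).$$
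The left-hand side has bounded partial sums, so $\mathbf c(\bar{\mathbf z})=\mathbf 0$. Since $L=F$ on the feasible set, $\bar{\mathbf z}=\mathbf z^{\rm opt}$.

*iv)* By *iii)*, $\mathbf u(t)\to\mathbf u^{\rm opt}$, and (p2) applies. $\square$

*Remark 1.* Bound (5) does not involve Assumption 4, and (4) served only to ensure $\mathbf y_k-\mathbf u_k\to\mathbf 0$. Assumption 4 can therefore be replaced by this limit, which is also necessary for *iii)* and *iv)* to hold together. Likewise, the nonnegative stepsizes need only satisfy $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. $\square$

### C. Removing premise (p1)

Assumption 3 disregards the boundary of $\mathcal Z$, and so it does not imply (p1). Take $\mathcal V=\mathcal Y=[0,1]$, $c=V+u$, and $F=H(V)+u^2/2$.

- If $H(V)=V^2/2$, every $\lambda\ge0$ maximizes $q$.
- If $H(V)=-\sqrt V$, then $q<0=\sup q$, and no maximizer exists.

In both cases, the system $\dot x=u-x$, $y=x$, started from $x(0)=\lambda_0=0$, has $y_k=u_k=0$ for $k\ge1$. It thus satisfies Assumptions 1 and 4.

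Lemma 1 covers these degenerate cases as well. The next proof uses the standard quasi-Fejér technique; see, e.g., [9].

**Proposition 1.** Under Assumptions 2–4 and (3) alone, $\mathbf z_k\to\mathbf z^{\rm opt}$ and $\mathbf y_k\to\mathbf u^{\rm opt}$. If $q$ has maximizers, $\boldsymbol\lambda_k$ converges to one of them. Otherwise, $\|\boldsymbol\lambda_k\|\to\infty$.

*Proof.* Let $R_k(\boldsymbol\mu):=1+\|\boldsymbol\lambda_k-\boldsymbol\mu\|^2$ and $K:=\|\mathbf C\|\ell\tilde GG+G^2$. Since $2\|\boldsymbol\lambda_k-\boldsymbol\mu\|\le R_k(\boldsymbol\mu)$, Lemma 1 gives
$$R_{k+1}(\boldsymbol\mu)\le(1+K\eta_k^2)R_k(\boldsymbol\mu)-2\alpha_{k+1}[q(\boldsymbol\mu)-q(\boldsymbol\lambda_k)].\tag{7}$$
Any positive sequence that eventually obeys $a_{k+1}\le(1+K\eta_k^2)a_k$ converges. Indeed, dividing it by the convergent products $\prod_{j<k}(1+K\eta_j^2)$ makes it eventually nonincreasing.

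Fix $\theta<\sup q$, and let $\mathcal S:=\{q\ge\theta\}$. Then $\boldsymbol\lambda_k\in\mathcal S$ infinitely often. Otherwise, for any $\boldsymbol\mu$ with $q(\boldsymbol\mu)>\theta$, the sequence $R_k(\boldsymbol\mu)$ would converge, and summing (7) would give $\sum_k\alpha_k<\infty$.

Next, let $\boldsymbol\mu$ in (7) be the point of $\mathcal S$ nearest to $\boldsymbol\lambda_k$, so that $q(\boldsymbol\mu)\ge q(\boldsymbol\lambda_k)$. It follows that $a_k:=1+\operatorname{dist}(\boldsymbol\lambda_k,\mathcal S)^2$ converges, necessarily to $1$. As $q$ is Lipschitz and $\theta$ is arbitrary, $q(\boldsymbol\lambda_k)\to\sup q$.

For a continuous convex-concave $L$ and compact convex $\mathcal Z$, the minimax theorem [10] gives $\sup_{\boldsymbol\lambda}\min_{\mathbf z}L=\min_{\mathbf z}\sup_{\boldsymbol\lambda}L$; that is, $\sup q=F(\mathbf z^{\rm opt})$. Since $\mathbf c$ is affine and $L(\cdot,\boldsymbol\lambda_k)\ge q(\boldsymbol\lambda_k)$, with equality at $\mathbf z_k$,
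$$F(\mathbf z_k)+F(\mathbf z^{\rm opt})-2F\Big(\frac{\mathbf z_k+\mathbf z^{\rm opt}}2\Big)\le F(\mathbf z^{\rm opt})-q(\boldsymbol\lambda_k)\to0.$$
By strict convexity, $\mathbf z^{\rm opt}$ is the only cluster point of $\{\mathbf z_k\}$. Hence $\mathbf z_k\to\mathbf z^{\rm opt}$, and (4) gives $\mathbf y_k\to\mathbf u^{\rm opt}$.

Finally, every cluster point of $\{\boldsymbol\lambda_k\}$ maximizes $q$, which settles the case without maximizers. If maximizers exist, (7) shows that $R_k(\boldsymbol\mu)$ converges for each of them. Thus $\{\boldsymbol\lambda_k\}$ is bounded, and choosing $\boldsymbol\mu$ to be a cluster point gives $R_k(\boldsymbol\mu)\to1$. $\square$

### D. The role of premise (p2)

The sampled outputs converge without (p2). Between samples, however, Assumptions 1–4 do not suffice, even under (p1). Consider
$$\dot x=(|x-u|^2-1+\mathrm j)(x-u),\qquad y=\Re\{x\},\qquad x\in\mathbb C\cong\mathbb R^2,$$
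whose equilibrium $x=u$ is locally asymptotically stable. Let $\mathcal V=[0,2]$, $\mathcal Y=[-1,1]$, $F=\frac12(V-1)^2+\frac12u^2$, and $c=V-1-u$. Then $\lambda^{\rm opt}=0$ and $\mathbf z^{\rm opt}=(1,0)$.

Start the controller at these values, with $x(0)=\mathrm j$ and $t_k=k\pi$. Then $x(t)=\mathrm je^{\mathrm jt}$ and $\lambda_k=u_k=y_k=0$, so Assumption 4 holds. Yet $y(t)=-\sin t$ has no limit.

Some premise such as (p2) is therefore unavoidable in *iv)*. A sufficient condition is due to Sontag [11, Thm. 1]; a short proof is included for completeness.

**Proposition 2.** Let $\mathbf f$ and $\mathbf r$ be continuous, with $\mathbf f$ locally Lipschitz in $\mathbf x$, uniformly over $\mathbf u\in\mathcal Y$. Let $\bar{\mathbf x}$ be an equilibrium given by Assumption 1 for $\mathbf u^{\rm opt}$. Suppose that $\mathbf u(t)\to\mathbf u^{\rm opt}$, and that $\mathbf x(t)$ has a cluster point, as $t\to\infty$, in the region of attraction of $\bar{\mathbf x}$. Then $\mathbf x(t)\to\bar{\mathbf x}$ and $\mathbf y(t)\to\mathbf u^{\rm opt}$.

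*Proof.* Let $\boldsymbol\phi(t,\mathbf p)$ be the flow of (1) with $\mathbf u\equiv\mathbf u^{\rm opt}$. If $\sigma_n\to\infty$ and $\mathbf x(\sigma_n)\to\mathbf p$, with $\mathbf p$ in the region of attraction, Gronwall's inequality gives $\mathbf x(\sigma_n+t)\to\boldsymbol\phi(t,\mathbf p)$ uniformly on each interval $[0,T]$. Hence the points $\boldsymbol\phi(t,\mathbf p)$, and their limit $\bar{\mathbf x}$, are cluster points of $\mathbf x(\cdot)$.

Suppose that $w(t):=\|\mathbf x(t)-\bar{\mathbf x}\|\ge\varepsilon>0$ at arbitrarily late times. Choose $\delta\in(0,\varepsilon)$ such that flow trajectories starting in the closed $\delta$-ball about $\bar{\mathbf x}$ stay within $\varepsilon/2$ of $\bar{\mathbf x}$ and converge to it. There are intervals $[\sigma_n,\sigma_n']$, with $\sigma_n\to\infty$, on which $w\ge\delta$, $w(\sigma_n)=\delta$, and $w(\sigma_n')=\varepsilon$.

Pass to a subsequence with $\mathbf x(\sigma_n)\to\mathbf p$, and pick $T$ with $\|\boldsymbol\phi(T,\mathbf p)-\bar{\mathbf x}\|<\delta$. For large $n$, $w<\varepsilon$ on $[\sigma_n,\sigma_n+T]$, so that $\sigma_n+T<\sigma_n'$. But also $w(\sigma_n+T)<\delta$, a contradiction. $\square$

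## IV. Consequences for Inverter Controllers

In the inverter model of [1], $\mathbf y=\mathbf x$. Proposition 1 then gives $\mathbf x(t_k)\to\mathbf u^{\rm opt}=\bar{\mathbf x}$, which supplies the cluster point required by Proposition 2. For such systems, with $\mathbf f$ as in Proposition 2, statements *iii)* and *iv)* need neither (p1) nor (p2).

The numerical test in [1] lies outside the original theorem, because $\alpha_k=1/(10\sqrt k)$ is not square-summable and $H$ is convex but not strictly so. Given (p1), the present argument covers its multipliers and outputs, even without Assumption 4.

To see this, let $\tau\dot{\mathbf y}=\mathbf u-\mathbf y$, with $\mathbf y(0)\in\mathcal Y$ and $t_k-t_{k-1}\ge T>0$. On $(t_{k-1},t_k]$, the output lies on the segment from $\mathbf y_{k-1}$ to $\mathbf u_k$, and for $k\ge2$,
$$\|\mathbf y_k-\mathbf u_k\|\le e^{-T/\tau}\big(\|\mathbf y_{k-1}-\mathbf u_{k-1}\|+\ell G\alpha_k\big).$$
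The tracking error therefore vanishes. The proof of *i)–ii)* works for any choice of minimizer in (2b), so Remark 1 gives $\boldsymbol\lambda_k\to\boldsymbol\lambda^{\rm opt}$.

By the minimax theorem, every solution of (P1) minimizes $L(\cdot,\boldsymbol\lambda^{\rm opt})$, and thus $\mathbf u^{\rm opt}=\mathbf U(\boldsymbol\lambda^{\rm opt})$. Consequently, $\mathbf u_k$, $\mathbf y_k$, and $\mathbf y(t)$ all converge to $\mathbf u^{\rm opt}$.

## V. Concluding Remarks

The convergence theorem of [1] was derived from one distance inequality and a two-case trapping argument. Under the premises of [1], vanishing tracking error is necessary and sufficient for its conclusions, and square-summable stepsizes are not required. With the original stepsize rule and tracking assumption, the primal iterates and sampled outputs converge even when no optimal multiplier exists. Convergence between samples requires more than local stability, and a sufficient condition was provided.
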